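# Hilbert Cubes and the Topology of Relaxation for One-Sided Lipschitzian Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation theorems say that ordinary trajectories of a differential inclusion are dense among relaxed ones. We ask what these two spaces are and how one lies in the other. We consider compact-valued inclusions in a separable Hilbert space whose right-hand side is measurable in time, bounded and uniformly continuous in the state on bounded sets, and *one-sided Lipschitzian* (OSL). Unless it is a single point, the set of relaxed trajectories with the uniform norm is a *Hilbert cube*, and the extremal trajectories form its *pseudo-interior*. If no velocity set is convex, the ordinary trajectories form a pseudo-interior as well, and homeomorphisms arbitrarily close to the identity carry them onto the extremal ones. Under the *modified* OSL condition of Donchev, Farkhi, and Mordukhovich, the results extend to trajectories coupled with running costs whose integrands are bounded and uniformly continuous in state and velocity on bounded sets. Under that condition, the set of ordinary trajectories with the $W^{1,p}$-norm, $1\le p<\infty$, is a point or is homeomorphic to $\ell^2$, whatever the shape of the velocity sets. Without the modification it need not even be locally connected.

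**Keywords.** Differential inclusions; One-sided Lipschitz condition; Bogolyubov theorem; Extremal trajectories; Absolute retracts; Hilbert cube

**Mathematics Subject Classifications (2020).** 34A60, 34G25, 49J45, 57N20

## 1 Introduction

We study the solution set of the *differential inclusion*

$$\dot x(t)\in F(t,x(t))\ \text{ for a.e. } t\in T:=[0,1],\qquad x(0)=x_0, \tag{1.1}$$

where $H$ is a separable Hilbert space and $F\colon T\times H\rightrightarrows H$ has nonempty compact values. Solutions of (1.1) are *ordinary* trajectories. Replacing $F$ by $\overline{\rm co}\,F$ gives the *relaxed* trajectories, and replacing it by the set of extreme points of $\overline{\rm co}\,F$ gives the *extremal* ones.

The mapping $F$ is *one-sided Lipschitzian* (OSL) if for all $x,x'\in H$ and $v\in F(t,x)$ there is $v'\in F(t,x')$ with

$$\langle x-x',v-v'\rangle\le L|x-x'|^2. \tag{1.2}$$

It has the *modified* OSL property (MOSL) of Donchev, Farkhi, and Mordukhovich [15] if the same $v'$ also satisfies

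$$|v-v'|\le f(t,|x-x'|), \tag{1.3}$$

where $f$ is a Carathéodory function, bounded on bounded sets, with $f(t,0)=0$. For continuous OSL inclusions, density of the ordinary trajectories among the relaxed ones is due to Donchev [12, 13]. Under MOSL, [15, Theorem 4.1] proves density for trajectories coupled with a running cost, which yields a Bogolyubov-type theorem.

Density says little about the shape of either set. Our question is: *what is the topological type of the pair formed by the relaxed and the ordinary trajectories, and what does the modification (1.3) contribute to it?*

The answer is the pair

$$Q:=[-1,1]^{\mathbb N},\qquad Q^\circ:=(-1,1)^{\mathbb N},$$

the Hilbert cube and its pseudo-interior. Under the measurability, boundedness, and continuity assumptions of Section 2, and provided there is more than one relaxed trajectory, we prove the following.

- Under OSL, the relaxed and extremal trajectories with the uniform norm form a copy of $(Q,Q^\circ)$. So do the relaxed and ordinary trajectories if, for instance, no value of $F$ is convex (Theorem 5.2).
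- Under MOSL, the same classification holds for the cost-extended inclusion of [15]. Relaxation then preserves the homotopy type of each strict sublevel set of the Bolza functional under open endpoint constraints (Theorems 5.2 and 6.2).
- Under MOSL, the ordinary trajectories with the $W^{1,p}$-norm, $1\le p<\infty$, form a copy of $\ell^2$. This fails under OSL (Theorem 6.1 and Example 6.3).

The closest earlier results assume full Lipschitz continuity. Cellina [8] constructed continuous selections of the solution map, and Bressan, Cellina, and Fryszkowski [4] proved that the solution set is an absolute retract. De Blasi and Pianigiani [11] obtained contractibility results for nonconvex solution sets. Fryszkowski and Rzeżuchowski [16] made the relaxation theorem continuous in a parameter. For OSL inclusions, compactness and Filippov-type estimates are known [13, 14]; see [17] for a recent extension.

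When $F$ does not depend on the state, the relaxed solution set is convex. Keller's theorem and the Bessaga–Pełczyński theorem on spaces of measurable functions [2] then suggest the answer, as does the description of the Poulsen simplex in [20]. We have not found the classification of the pair in the literature even for Lipschitzian inclusions in $\mathbb R^n$.

Contraction arguments are unavailable under (1.2). We use instead a smoothed and delayed form of the extremal shift of Krasovskii and Subbotin [18], to which we add a rapidly oscillating scalar signal. A dimension-free inequality shows that this signal drives velocities toward extreme points. The Baire category argument goes back to Cellina [7] and De Blasi and Pianigiani [10]. Perturbing a covector to reach extreme points is related to Bressan's dual approach [3]. Towers of cubes as in Section 5 are a standard device of infinite-dimensional topology; cf. [19].

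Section 2 contains the assumptions and the topological facts we cite. Section 3 constructs a retraction onto the relaxed solution set. Section 4 proves a homotopy version of the relaxation theorem, and Section 5 gives the classification. Section 6 treats the strong topology and the Bolza problem.

Throughout, $\mathbb B$ is the closed unit ball, $\|\cdot\|$ is the supremum norm, and ${\rm haus}$ is the Hausdorff distance. All maps between metric spaces are continuous. We use standard facts on measurable multifunctions and selections [6] without comment.

## 2 Basic Assumptions and Preliminaries

To handle trajectories and running costs together, fix $m\ge0$ and put $Y:=H\times\mathbb R^m$. Let $\pi\colon Y\to H$ be the projection and $y_0:=(x_0,0)$. Let $G\colon T\times H\rightrightarrows Y$ have nonempty compact values, and put $K:=\overline{\rm co}\,G$, which also has compact values. We write $G(t,y)$ and $K(t,y)$ for $G(t,\pi y)$ and $K(t,\pi y)$.

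Denote by $\mathcal R$, $\mathcal S$, and $\mathcal E$ the sets of absolutely continuous $y\colon T\to Y$ with $y(0)=y_0$ that satisfy, respectively,

$$\dot y\in K(t,y),\qquad \dot y\in G(t,y),\qquad \dot y\in{\rm ext}\,K(t,y)\qquad\text{a.e. on }T. \tag{2.1}$$

They carry the supremum norm. Milman's theorem gives $\mathcal E\subset\mathcal S\subset\mathcal R$.

A *modulus* is a bounded function $\omega\colon T\times\mathbb R_+\to\mathbb R_+$ that is measurable in $t$, nondecreasing in $r$, and satisfies $\omega(t,r)\to0$ as $r\downarrow0$. Our *standing assumptions* are the following; exceptional null sets of times are discarded.

**(H1)** $G$ is measurable in $t$ and bounded on bounded sets.

**(H2)** There is $L\ge0$ and, for each bounded $U\subset H$, a modulus $\omega$ such that for $t\in T$ and $x,x'\in U$:

(i) ${\rm haus}(G(t,x),G(t,x'))\le\omega(t,|x-x'|)$;

(ii) for each $(v,\vartheta)\in G(t,x)$ there is $(v',\vartheta')\in G(t,x')$ satisfying (1.2) and $|\vartheta-\vartheta'|\le\omega(t,|x-x'|)$.

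Suppose that $F$ is measurable in $t$ and bounded on bounded sets. Then the assumptions hold in two basic cases.

**Case OSL.** Here $m=0$ and $G=F$, where $F$ is OSL and $F(t,\cdot)$ is uniformly continuous on bounded sets. In finite dimensions, continuity suffices.

**Case MOSL.** Here $F$ is MOSL and

$$G(t,x)=\{(v,g(t,x,v))\mid v\in F(t,x)\}.$$

The integrand $g\colon T\times H\times H\to\mathbb R^m$ is measurable in $t$, bounded on bounded sets, and uniformly continuous in $(x,v)$ on bounded sets for each $t$. Property (H2) follows by combining (1.3) with the modulus of continuity of $g(t,\cdot,\cdot)$. For $m=1$, the sets $\mathcal S$ and $\mathcal R$ are the solution sets of (4.4) and (4.5) in [15].

**Lemma 2.1. (Normalization)** *Property (H2) holds for $K$ in place of $G$. Without changing $\mathcal R,\mathcal S,\mathcal E$ or the values of $G$ along trajectories, we may assume that $G(t,x)\subset M\mathbb B$ for some $M\ge1$, and that (H2) holds with $U=H$ and $\omega\le2M$.*

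**Proof.** The first assertion follows by taking convex combinations and using compactness. It gives

$$\langle x-x_0,\pi u\rangle\le L|x-x_0|^2+C|x-x_0|\quad\text{for }u\in\lambda K(t,x),\ 0\le\lambda\le1.$$

By Gronwall's lemma, one ball contains the $H$-components of all trajectories of $\chi(x)K(t,x)$, for every $\chi\colon H\to[0,1]$. Take $\chi$ Lipschitzian, equal to $1$ on that ball, and with bounded support. Replace $G$ by $\chi G$.

For $x,x'$ in the unit neighborhood of the support, write

$$\chi(x)u-\chi(x')u'=\chi(x')(u-u')+(\chi(x)-\chi(x'))u.$$

This gives (H2) after enlarging $L$ and $\omega$. For all other pairs, either $\chi(x)=\chi(x')=0$ or $|x-x'|\ge1$, and boundedness suffices. Finally, truncate $\omega$ at $2M$. □

We assume this normalization from now on. Fix an increasing homeomorphism $\bar\omega$ of $\mathbb R_+$ such that

$$\bar\omega(r)\ge r,\qquad \bar\omega(r)\ge\int_0^1\omega(t,r)\,dt.$$

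Let $P(t,y,q)$ be the metric projection of $q\in Y$ onto $K(t,y)$. It is measurable in $t$ and continuous in $(y,q)$.

We use the usual *closure property*. If $y_n\to y$ uniformly, $u_n\to u$ weakly in $L^2$, and $u_n(t)\in K(t,y_n(t))$ a.e., then $u(t)\in K(t,y(t))$ a.e.

All arguments below apply, with the same constants, to any initial condition $(\tau,\eta)\in[0,1)\times Y$ on the interval $[\tau,1]$.

Next we recall some topology. A closed subset $A$ of a compact metric absolute retract (AR) $Z$ is a *Z-set* if the identity of $Z$ is a uniform limit of maps into $Z\setminus A$.

Let $Z$ be homeomorphic to $Q$. A *cap set* in $Z$ is the union of Z-sets $A_1\subset A_2\subset\cdots$ with the following property. For each compact $D\subset Z$, each $n$, and each $\varepsilon>0$, there is an embedding of $D$ into some $A_k$ that fixes $D\cap A_n$ pointwise and moves points by less than $\varepsilon$.

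**Lemma 2.2. (Facts from Infinite-Dimensional Topology)**

(i) (Toruńczyk [22]) *A compact metric AR is homeomorphic to $Q$ if, for every $\varepsilon>0$, it has two self-maps with disjoint images that are $\varepsilon$-close to the identity.*

(ii) (Mapping replacement [21, Chapter 6]) *Let $A$ be closed in a compact metric space $D$, and let $\phi\colon D\to Q$ embed $A$ onto a Z-set. Then $\phi$ is a uniform limit of embeddings that agree with $\phi$ on $A$.*

(iii) ([9]; see also [2, 21]) *The set $Q\setminus Q^\circ$ is a cap set. A countable union of Z-sets that contains a cap set is a cap set. Any two cap sets in $Z$ are carried onto each other by homeomorphisms of $Z$ arbitrarily close to the identity.*

(iv) (Anderson [1]) *$Q^\circ$ is homeomorphic to $\ell^2$.*

## 3 Retraction onto the Set of Relaxed Trajectories

Let $X$ be the closed convex set of $M$-Lipschitzian curves $y\colon T\to Y$ with $y(0)=y_0$. Define the *defect* of $y\in X$ by

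$$d(y):=\inf\Big\{\Big\|y-y_0-\int_0^{\cdot}u\,dt\Big\|\ \Big|\ u\text{ measurable},\ u(t)\in K(t,y(t))\text{ a.e.}\Big\}.$$

By weak compactness, $d(y)=0$ exactly when $y\in\mathcal R$. By (H2)(i),

$$|d(y)-d(y')|\le2\bar\omega(\|y-y'\|). \tag{3.1}$$

For $0<\varepsilon\le1$, put $\Lambda_\varepsilon(x,\sigma):=(x,\varepsilon\sigma)$ on $Y$. For $h\ge0$, put $z_h(t):=z(\max\{t-h,0\})$. Given $y\in X$, a gain $\kappa>0$, and a measurable $b\colon T\to R\mathbb B$, consider the feedback equation

$$\dot z(t)=P\big(t,\,z_h(t),\,\kappa\Lambda_\varepsilon(y(t)-z_h(t))+b(t)\big),\qquad z(0)=y_0. \tag{3.2}$$

For $h>0$, the method of steps gives a unique solution $z\in X$. For fixed $b$, this solution depends continuously on $(y,\varepsilon,\kappa,h)$ when $h>0$. This follows from dominated convergence on successive intervals whose length is a local lower bound for $h$.

**Lemma 3.1. (Tracking Estimate)** *There is an increasing homeomorphism $\alpha$ of $\mathbb R_+$, depending only on $L,M,\bar\omega$, with the following property. Suppose that*

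$$\min\{d(y),1\}\le\varepsilon^2,\qquad 0\le h\le\varepsilon^2,\qquad\kappa\ge(R+M)/\varepsilon^2.$$

*Then every solution of (3.2) satisfies*

$$\|z-y\|\le\alpha(\varepsilon),\qquad d(z)\le\bar\omega(Mh).$$

**Proof.** The second estimate follows from (H2)(i) and $\|z-z_h\|\le Mh$. We will arrange $\alpha(1)\ge2M$, so for the first we may assume $\varepsilon<1$. Below, $C$ depends only on $L$ and $M$.

Choose $\tilde y\in X$ with $\dot{\tilde y}(t)\in K(t,y(t))$ a.e. and $\|\tilde y-y\|\le2\varepsilon^2$. Put

$$\Delta:=\tilde y-z,\qquad D:=y-z_h,\qquad\rho:=\|\pi D\|.$$

Then $|\Delta|,|\dot\Delta|,|D|\le2M$ and $|D-\Delta|\le3M\varepsilon^2$.

For a.e. $t$, property (H2)(ii) provides $u'\in K(t,z_h(t))$ with

$$\langle\Lambda_\varepsilon D,\dot{\tilde y}-u'\rangle\le L|\pi D|^2+2M\varepsilon\,\omega(t,\rho).$$

The variational inequality for the projection in (3.2) gives

$$\langle\Lambda_\varepsilon D,u'-\dot z\rangle\le\kappa^{-1}\langle\dot z-b,u'-\dot z\rangle\le2M\varepsilon^2.$$

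Add these inequalities and replace $D$ by $\Delta$. The function $V:=\langle\Lambda_\varepsilon\Delta,\Delta\rangle$ then satisfies

$$\dot V\le2LV+4M\varepsilon\,\omega(t,\rho)+C\varepsilon^2,\qquad V(0)=0.$$

Hence

$$\max_TV\le C\varepsilon\Big(\int_0^1\omega(t,\rho)\,dt+\varepsilon\Big). \tag{3.3}$$

Since $V\ge|\pi\Delta|^2$ and $\omega\le2M$, we first get $\rho\le C\sqrt\varepsilon$. Inserting this in (3.3) and using $V\ge\varepsilon|\Delta|^2$ gives

$$\|\Delta\|^2\le C\big(\bar\omega(C\sqrt\varepsilon)+\varepsilon\big).$$

Thus $\alpha(\varepsilon):=C\,\bar\omega(C\sqrt\varepsilon)^{1/2}$ works for a sufficiently large $C$. □

Put $\beta(\delta):=2\alpha(\sqrt\delta)$.

**Theorem 3.2. (Retraction onto Relaxed Trajectories)** *Under (H1) and (H2), the set $\mathcal R$ is a nonempty compact AR. There is a retraction $\mathbf r\colon X\to\mathcal R$ such that*

$$\|\mathbf r(y)-y\|\le\beta(d(y))\quad\text{for all }y\in X. \tag{3.4}$$

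**Proof.** *Step 1: the retraction.* Put

$$\varepsilon(y):=\min\{1,\sqrt{d(y)}\},\qquad a(y):=\alpha(\varepsilon(y)).$$

For $y\in\mathcal R$, let $\Phi(y):=y$. Otherwise, let $\Phi(y)$ solve (3.2) with $b=0$, $\varepsilon=\varepsilon(y)$, $\kappa=M/\varepsilon^2$, and

$$h=\min\Big\{\varepsilon^2,\ M^{-1}\bar\omega^{-1}\big([\alpha^{-1}(a(y)/2)]^2\big)\Big\}.$$

Lemma 3.1 yields

$$\|\Phi(y)-y\|\le a(y),\qquad a(\Phi(y))\le a(y)/2.$$

The map $\Phi$ is continuous off $\mathcal R$, and the first inequality gives continuity at points of $\mathcal R$. Since $a$ is bounded, the iterates $\Phi^n$ converge uniformly on $X$. Their limit $\mathbf r$ is a retraction onto $\{a=0\}=\mathcal R$ and satisfies (3.4). The convex set $X$ is an AR by Dugundji's theorem, and so is its retract $\mathcal R$.

*Step 2: compactness.* For $0<h\le1$, let $\mathcal R_h$ consist of those $z\in X$ with $\dot z(t)\in K(t,z_h(t))$ a.e. By Lemma 3.1, each point of the closed set $\mathcal R$ is within $\alpha(\sqrt h)$ of $\mathcal R_h$. It therefore suffices to show that $\mathcal R_h$ is precompact.

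Suppose that on $[0,jh]$ all its elements take values in a compact set $D$. This is true for $j=0$. Fix an orthonormal basis of $Y$, and let $\Pi_n$ be the orthogonal projection onto the complement of its first $n$ vectors. For $z\in\mathcal R_h$ and $t\le(j+1)h$,

$$|\Pi_n(z(t)-y_0)|\le\int_0^1\max\{|\Pi_nu|\mid u\in K(\tau,D)\}\,d\tau.$$

Each $K(\tau,D)$ is compact, so the right-hand side tends to zero by dominated convergence. Thus the values on $[0,(j+1)h]$ also lie in a compact set. Induction and the Arzelà–Ascoli theorem finish the proof. □

For $\bar y\in\mathcal R$ and $0<\tau<1$, put

$$\mathcal R[\bar y,\tau]:=\{y\in\mathcal R\mid y=\bar y\text{ on }[0,\tau]\},\qquad\gamma(\tau):=2M\tau+\beta(\bar\omega(2M\tau)).$$

Note that $\gamma(\tau)\to0$ as $\tau\downarrow0$.

**Corollary 3.3. (Feedback Solutions and Prescribed Initial Arcs)**

(i) *If $\phi(t,y)\in K(t,y)$ is measurable in $t$ and continuous in $y$, then $\dot z=\phi(t,z)$ has a solution in $\mathcal R$.*

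(ii) *There is a retraction $\mathcal R\to\mathcal R[\bar y,\tau]$ that moves each point by at most $\gamma(\tau)$.*

**Proof.** (i) The solutions of $\dot z=\phi(t,z_h)$ have defect at most $\bar\omega(Mh)$. By (3.4) and compactness, a sequence of them with $h\downarrow0$ converges to an element of $\mathcal R$. Pass to the limit in the integral equation.

(ii) For $y\in\mathcal R$, the curve $y+\bar y(\tau)-y(\tau)$ on $[\tau,1]$ starts at $\bar y(\tau)$ and has defect at most $\bar\omega(2M\tau)$. Apply to it the retraction of Theorem 3.2 for the initial condition $(\tau,\bar y(\tau))$. Then prefix the arc $\bar y|_{[0,\tau]}$. □

## 4 Homotopy Version of the Relaxation Theorem

We now deform all relaxed trajectories simultaneously into extremal ones. The key is an inequality about a single convex set.

Fix a unit vector $e\in Y$. For a nonempty compact convex set $C\subset M\mathbb B$, define

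$$\psi_C(q):=\max_{u\in C}\big(\langle q,u\rangle-\tfrac12|u|^2\big),\qquad\Gamma_C(q):=\psi_C(q+e)+\psi_C(q-e)-2\psi_C(q).$$

The maximum is attained at the projection of $q$ onto $C$. The function $\psi_C$ is convex and $M$-Lipschitzian, so $0\le\Gamma_C\le2M$.

**Lemma 4.1. (Projections of a Line)** *For every $q\in Y$,*

$$\int_{\mathbb R}\Gamma_C(q+\theta e)\,d\theta\le2M. \tag{4.1}$$

*If $u$ is the projection of $q$ onto $C$ and $u\pm w\in C$, then*

$$\langle e,w\rangle^2\le M^2\,\Gamma_C(q). \tag{4.2}$$

**Proof.** The integrand in (4.1) equals $k(\theta)-k(\theta-1)$, where

$$k(\theta):=\psi_C(q+(\theta+1)e)-\psi_C(q+\theta e)\in[-M,M].$$

Its integral over any bounded interval telescopes and is at most $2M$.

For (4.2), note that $|w|\le M$. For $|\lambda|\le1$, test $\psi_C(q\pm e)$ with $u\pm\lambda w$ and add the two inequalities. This gives

$$\Gamma_C(q)\ge2\lambda\langle e,w\rangle-\lambda^2M^2.$$

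Take $\lambda=\langle e,w\rangle/M^2$. □

For $y\in\mathcal R$, put

$$c_e(y):=\max\Big\{\int_0^1\langle e,w(t)\rangle\,dt\ \Big|\ w\in L^2(T;Y),\ \dot y(t)\pm w(t)\in K(t,y(t))\text{ a.e.}\Big\}.$$

Weak compactness and the closure property show that the maximum exists and that $c_e$ is upper semicontinuous on $\mathcal R$.

Let $e$ range over a fixed orthonormal basis of $Y$. Then

$$\mathcal E=\{y\in\mathcal R\mid c_e(y)=0\text{ for all }e\}. \tag{4.3}$$

Indeed, for $y\in\mathcal E$ only $w=0$ is admissible. For $y\notin\mathcal E$, a measurable selection gives an admissible $w\ne0$. Then $w\,{\rm sign}\langle e,w\rangle$ is admissible too, and it has positive value for some $e$.

**Lemma 4.2. (Removing One Direction)** *For every $e$ and $\eta>0$ there is a map $\Psi\colon\mathcal R\to\mathcal R$ such that*

$$\|\Psi(y)-y\|<\eta,\qquad c_e(\Psi(y))<\eta\qquad\text{for all }y\in\mathcal R.$$

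**Proof.** Choose $\varepsilon\le1$ with $\alpha(\varepsilon)<\eta/2$, and choose $R$ with $2M^3/R<\eta^2$. Put $\kappa:=(R+M)/\varepsilon^2$. In (3.2), use the signal

$$b(t)=R\{Nt\}e,$$

where $\{\cdot\}$ denotes the fractional part.

*Step 1: choice of $N$.* We claim that for some $N$, every solution $z$ of (3.2) with $h=0$ and $y\in\mathcal R$ satisfies $c_e(z)<\eta$.

Otherwise there are $N_j\to\infty$ and corresponding $y_j,z_j\in\mathcal R$ with $c_e(z_j)\ge\eta$. By compactness, we may assume that $z_j\to z$ and $q_j:=\kappa\Lambda_\varepsilon(y_j-z_j)\to q$ uniformly. By (4.2) and the Cauchy–Schwarz inequality,

$$\eta^2\le M^2\int_0^1\Gamma_{K(t,z_j(t))}\big(q_j(t)+R\{N_jt\}e\big)\,dt. \tag{4.4}$$

We have

$$|\psi_C(p)-\psi_{C'}(p')|\le M|p-p'|+(|p|+M)\,{\rm haus}(C,C').$$

Hence replacing $z_j,q_j$ by $z,q$ changes the integral in (4.4) by $o(1)$.

The function $\Xi(t,\theta):=\Gamma_{K(t,z(t))}(q(t)+R\theta e)$ is bounded, measurable in $t$, and Lipschitzian in $\theta$ uniformly in $t$. Approximating it by step functions of $\theta$ shows that

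$$\int_0^1\Xi(t,\{N_jt\})\,dt\to\int_0^1\!\!\int_0^1\Xi(t,\theta)\,d\theta\,dt.$$

The limit is at most $2M/R$ by (4.1). This contradicts (4.4) and the choice of $R$.

*Step 2: choice of $h$.* Fix such an $N$. For $0<h\le\varepsilon^2$, let $z^h(y)$ be the solution of (3.2), and put $\Psi_h:=\mathbf r\circ z^h$. This map is continuous. Lemma 3.1 and (3.4) give

$$\|z^h(y)-y\|<\eta/2,\qquad\|\Psi_h(y)-z^h(y)\|\le\beta(\bar\omega(Mh)).$$

So the first required estimate holds for all small $h$.

Suppose that $c_e(\Psi_{h_j}(y_j))\ge\eta$ for some $h_j\downarrow0$ and $y_j\in\mathcal R$. Passing to a subsequence, we have $y_j\to y$ and $\Psi_{h_j}(y_j)\to z$ in $\mathcal R$. Then $z^{h_j}(y_j)\to z$ as well, so $z$ solves (3.2) with $h=0$. Upper semicontinuity gives $c_e(z)\ge\eta$, contrary to Step 1. □

**Theorem 4.3. (Instantaneous Deformation into Extremal Trajectories)** *Under (H1) and (H2), there is a map $\Theta\colon\mathcal R\times[0,1]\to\mathcal R$ such that*

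$$\Theta(y,0)=y,\qquad\Theta(y,\lambda)\in\mathcal E\quad\text{for all }y\in\mathcal R,\ \lambda>0.$$

*The sets $\mathcal R\setminus\mathcal E$ and $\mathcal R\setminus\mathcal S$ are countable unions of Z-sets.*

**Proof.** The maps $\Theta\colon\mathcal R\times[0,1]\to\mathcal R$ with $\Theta(\cdot,0)={\rm id}$ form a nonempty complete metric space. For a basis vector $e$ and $n\in\mathbb N$, let $\mathcal O_{e,n}$ consist of those with

$$c_e\circ\Theta<1/n\quad\text{on }\mathcal R\times[1/n,1].$$

This set is open by compactness and upper semicontinuity.

It is also dense. Given $\Theta$, take $\Psi$ from Lemma 4.2 with $\eta<1/n$, and set

$$\Theta':=\mathbf r\big(\Theta+\min\{1,n\lambda\}(\Psi\circ\Theta-\Theta)\big).$$

Then $\Theta'\in\mathcal O_{e,n}$. By (3.1) and (3.4), it is within $\eta+\beta(2\bar\omega(\eta))$ of $\Theta$. Baire's theorem gives an element of all the sets $\mathcal O_{e,n}$, and by (4.3) it has the required property.

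It follows that every compact subset of $\mathcal R\setminus\mathcal E$ is a Z-set. It remains to see that $\mathcal E$ and $\mathcal S$ are $G_\delta$-sets. For $\mathcal E$ this follows from (4.3). The set $\mathcal S$ is the zero set of

$$y\mapsto\int_0^1{\rm dist}\big(\dot y(t);G(t,y(t))\big)\,dt.$$

Replacing $\dot y$ by difference quotients on dyadic grids represents this function as a pointwise limit of continuous functions on $\mathcal R$. Its zero set is therefore a $G_\delta$-set. □

## 5 Topological Classification of Solution Sets

Define the *branching time*

$$t_*:=\max\{\tau\in T\mid\text{all elements of }\mathcal R\text{ coincide on }[0,\tau]\}.$$

Then $\mathcal R$ is a singleton exactly when $t_*=1$.

Suppose that $t_*<1$. For every $y\in\mathcal R$ and $\tau\in(t_*,1]$,

$$K(t,y(t))\text{ is not a singleton on a subset of }[t_*,\tau]\text{ of positive measure.} \tag{5.1}$$

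Otherwise, (H2)(ii) and Gronwall's lemma give $\pi y'=\pi y$ on $[0,\tau]$ for every $y'\in\mathcal R$. Then $\dot y'=\dot y$ a.e. there, contrary to the definition of $t_*$.

If $G$ has convex values, then $\mathcal S=\mathcal R$. Some nonconvexity is thus needed for $\mathcal S$ to be a pseudo-interior. We require it only just after the branching time.

**(N)** For each $\tau\in(t_*,1]$ there is $y\in\mathcal R$ such that $G(t,y(t))$ is nonconvex on a subset of $[t_*,\tau]$ of positive measure.

By (5.1), condition (N) holds whenever *every value of $G$ is either a singleton or nonconvex*.

The common arc on $[0,t_*]$ is extremal, because $\mathcal E\neq\emptyset$. Restriction to $[t_*,1]$ therefore identifies $(\mathcal R,\mathcal S,\mathcal E)$ isometrically with the corresponding triple for the problem starting at $t_*$. In the next two proofs we may assume that $t_*=0$.

**Lemma 5.1. (Trajectories That Are Relaxed from the Start)** *Let $t_*<1$.*

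(i) *There is $\bar y\in\mathcal R$ such that, for every $\tau\in(t_*,1]$, the inclusion $\dot{\bar y}\in{\rm ext}\,K(t,\bar y)$ fails on a subset of $[t_*,\tau]$ of positive measure.*

(ii) *Under (N), there is such a $\bar y$ with $G$ in place of ${\rm ext}\,K$.*

**Proof.** (i) Take a dense sequence $(q_i)$ in $Y$ and put

$$\phi(t,y):=\sum_{i\ge1}2^{-i}P(t,y,q_i)\in K(t,y).$$

If this point is extreme, all the points $P(t,y,q_i)$ coincide with it. They are dense in $K(t,y)$, so $K(t,y)$ is then a singleton. By Corollary 3.3(i) and (5.1), a solution of $\dot{\bar y}=\phi(t,\bar y)$ exists and has the required property.

(ii) We construct closed sets $\mathcal Z_n\subset\mathcal R$ and times $\tau_n\downarrow0$, starting with $\tau_1=1$.

Given $\tau_n$, condition (N) provides $y_n\in\mathcal R$ and a measurable selection $w_n(t)\in K(t,y_n(t))$ that lies outside $G(t,y_n(t))$ on a subset of $[0,\tau_n]$ of positive measure. For some $\delta_n>0$, the set

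$$W_n:=\{t\in[0,\tau_n]\mid{\rm dist}(w_n(t);G(t,y_n(t)))>2\omega(t,2\delta_n)\}$$

has positive measure. Choose an interval $[a_n,b_n]\subset(0,\tau_n]$ that meets $W_n$ in positive measure and satisfies $2M(b_n-a_n)\le\delta_n$. Define

$$\mathcal Z_n:=\{z\in\mathcal R\mid|z(a_n)-y_n(a_n)|\le\delta_n,\ \ \dot z=P(t,z,w_n)\text{ a.e. on }[a_n,b_n]\}.$$

This set is closed, as the integral form of the equation shows.

For $z\in\mathcal Z_n$, we have $|z-y_n|\le2\delta_n$ on $[a_n,b_n]$. Hence $|\dot z-w_n|\le\omega(t,2\delta_n)$ a.e. there. By (H2)(i),

$$\dot z(t)\notin G(t,z(t))\quad\text{for a.e. }t\in W_n\cap[a_n,b_n]. \tag{5.2}$$

Now choose $0<\tau_{n+1}<a_n/2$ with $\gamma(\tau_{n+1})\le\delta_n$.

Any $z\in\mathcal R$ can be changed after time $\tau_{n+1}$ so that it belongs to $\mathcal Z_n$. Indeed, Corollary 3.3(ii) gives an element of $\mathcal R[z,\tau_{n+1}]$ within $\delta_n$ of $y_n$. Follow it until time $a_n$, and continue by a solution of $\dot z=P(t,z,w_n)$, which exists by Corollary 3.3(i).

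This change does not affect membership in $\mathcal Z_k$ for $k>n$. So every finite intersection of the sets $\mathcal Z_n$ is nonempty. By compactness they have a common point $\bar y$, and (5.2) completes the proof. □

**Theorem 5.2. (Classification of Solution Sets)** *Assume (H1) and (H2), and suppose that $\mathcal R$ is not a singleton.*

(i) *There is a homeomorphism of $\mathcal R$ onto $Q$ that maps $\mathcal E$ onto $Q^\circ$.*

(ii) *If (N) holds, there is also a homeomorphism of $\mathcal R$ onto $Q$ that maps $\mathcal S$ onto $Q^\circ$. Moreover, for every $\varepsilon>0$ there is a homeomorphism $\Upsilon$ of $\mathcal R$ such that*

$$\Upsilon(\mathcal S)=\mathcal E,\qquad\|\Upsilon(y)-y\|<\varepsilon\quad\text{for all }y\in\mathcal R.$$

**Proof.** *Step 1: $\mathcal R$ is a Hilbert cube.* Take $\bar y$ from Lemma 5.1(i). Every set $\mathcal R[\bar y,\tau]$ is disjoint from $\mathcal E$. Thus the retraction of Corollary 3.3(ii) and the map $\Theta(\cdot,\lambda)$ of Theorem 4.3 have disjoint images. Both tend uniformly to the identity as $\tau,\lambda\downarrow0$.

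Theorem 3.2 and Lemma 2.2(i) show that $\mathcal R$ is homeomorphic to $Q$. The same argument shows that the relaxed solution set for any initial condition is a point or a Hilbert cube.

*Step 2: a tower of cubes.* Let $\mathcal T:=\mathcal E$ in case (i) and $\mathcal T:=\mathcal S$ in case (ii). Take the corresponding $\bar y$ from Lemma 5.1. Choose $1>\tau_1>\tau_2>\cdots\to0$ so that $\bar y$ violates the inclusion defining $\mathcal T$ on a set of positive measure in each $[\tau_{n+1},\tau_n]$. Put

$$A_n:=\mathcal R[\bar y,\tau_n].$$

These nonempty compact sets increase and are disjoint from $\mathcal T$. By Theorem 4.3, they are Z-sets in $\mathcal R$.

Let $k>n$. Restriction identifies $A_k$ with the relaxed solution set for the initial condition $(\tau_k,\bar y(\tau_k))$. No element of $A_n$ is extremal on $[\tau_k,1]$. Theorem 4.3 for this initial condition therefore shows that $A_n$ is a Z-set in $A_k$. In particular, $A_k$ is not a singleton, so it is a Hilbert cube by Step 1.

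*Step 3: absorption.* Given $n$ and $\varepsilon>0$, choose $k>n$ with $\gamma(\tau_k)<\varepsilon/2$. The retraction $\mathcal R\to A_k$ of Corollary 3.3(ii) fixes $A_n$, which is a Z-set in the cube $A_k$. By Lemma 2.2(ii), there is an embedding $\mathcal R\to A_k$ that fixes $A_n$ and moves points by less than $\varepsilon$. Hence $\bigcup_nA_n$ is a cap set.

The set $\mathcal R\setminus\mathcal T$ contains this cap set, and by Theorem 4.3 it is a countable union of Z-sets. It is therefore a cap set. All assertions now follow from Lemma 2.2(iii). □

The last assertion is a *one-to-one bang-bang principle*. The ordinary and the extremal trajectories can be matched bijectively and bicontinuously, with an arbitrarily small uniform change in each trajectory. In Case MOSL, the change in its running cost is uniformly small as well.

**Remark 5.3. (Scope of the Nonconvexity Condition)** We do not claim that (N) is necessary, and we do not classify $(\mathcal R,\mathcal S)$ when it fails. Theorems 4.3 and 5.2(i) still apply in that situation.

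## 6 Strong Topology and the Generalized Bolza Problem

Let $\mathcal S_F$ be the solution set of (1.1). Its velocities are uniformly bounded, so the norms of $W^{1,p}(T;H)$, $1\le p<\infty$, all induce the same *strong topology* on it. The modification (1.3) allows us to express this topology through a running cost.

**Theorem 6.1. (Ordinary Trajectories Form a Hilbert Space)** *Let $F$ be MOSL, compact-valued, measurable in $t$, and bounded on bounded sets. Then $\mathcal S_F$ with the strong topology is a point or is homeomorphic to $\ell^2$.*

**Proof.** Use Case MOSL with any admissible integrand $g$ whose last component is $|v|^2$, for example $g=|v|^2$. The correspondence

$$x\mapsto\Big(x,\int_0^{\cdot}g(t,x(t),\dot x(t))\,dt\Big) \tag{6.1}$$

is a bijection of $\mathcal S_F$ onto $\mathcal S$. It is continuous for the strong topology by dominated convergence.

Conversely, suppose that the images of $x_n$ converge uniformly to the image of $x$. Then $\dot x_n\to\dot x$ weakly in $L^2$, and the $L^2$-norms converge. Thus the convergence is strong, and (6.1) is a homeomorphism.

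By strict convexity of $|v|^2$, each value of $G$ is a singleton or nonconvex. If $\mathcal S_F$ is not a point, Theorem 5.2(ii) and Lemma 2.2(iv) apply. □

Consider now the Bolza functional

$$J[x]:=\varphi(x(1))+\int_0^1g_1(t,x(t),\dot x(t))\,dt,$$

where $\varphi$ is continuous and $g_1$ is the first component of $g$ in Case MOSL. For an open set $\Omega\subset H$ and $c\in\mathbb R$, the relaxed strict sublevel set is

$$\mathcal U_c:=\{(x,\sigma)\in\mathcal R\mid\varphi(x(1))+\sigma_1(1)<c,\ x(1)\in\Omega\}.$$

Under (6.1), the set $\mathcal U_c\cap\mathcal S$ corresponds to $\{x\in\mathcal S_F\mid J[x]<c,\ x(1)\in\Omega\}$. Density shows that these two sets are empty for the same values of $c$. The next result compares their shapes.

**Theorem 6.2. (Bogolyubov Theorem for Sublevel Sets)** *In Case MOSL, the inclusion $\mathcal U_c\cap\mathcal S\hookrightarrow\mathcal U_c$ is a homotopy equivalence for every $c$. If the last component of $g$ is $|v|^2$ and $\mathcal S_F$ is not a point, then $\mathcal U_c\cap\mathcal S$ carries the strong topology and is homeomorphic to an open subset of $\ell^2$.*

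**Proof.** The set $\mathcal U_c$ is open in $\mathcal R$. By compactness, there is an increasing homeomorphism $\mu$ of $\mathbb R_+$ with $\|\Theta(y,\lambda)-y\|\le\mu(\lambda)$. For $y\in\mathcal U_c$, put

$$\lambda(y):=\min\big\{1,\ \mu^{-1}\big(\tfrac12{\rm dist}(y;\mathcal R\setminus\mathcal U_c)\big)\big\},$$

with $\lambda\equiv1$ if $\mathcal U_c=\mathcal R$.

The homotopy $(y,\theta)\mapsto\Theta(y,\theta\lambda(y))$, $0\le\theta\le1$, stays in $\mathcal U_c$. It preserves $\mathcal U_c\cap\mathcal S$ and ends in that set. This proves the first assertion. The second follows from the proof of Theorem 6.1. □

We finish by showing that (1.3) cannot be omitted from Theorem 6.1.

**Example 6.3. (An OSL Solution Set That Is Not Locally Connected)** Write $x=(a,\xi,\zeta)\in\mathbb R^3$, and take $x_0=0$. Put

$$A:=\{0\}\cup\{1/k\mid k\ge2\},\qquad p(x):=\min\{1,\ {\rm dist}(a;A)+\sqrt{|\zeta|}\},$$

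and define

$$F(t,x):=\begin{cases}\{(1,0,0),\,(-1,0,0)\},&t\le1/2,\\ \{(0,1,0),\,(0,-1,0),\,(0,0,1),\,(0,0,p(x))\},&t>1/2.\end{cases}$$

This mapping is bounded and uniformly continuous in $x$. Its convex hull does not depend on $x$, so it is OSL with $L=0$. No value is convex. By Theorem 5.2, $\mathcal S_F$ with the *uniform* norm is homeomorphic to $\ell^2$.

For $\lambda\in A$, let $x^\lambda$ have velocity $(1,0,0)$ until time $1/4+\lambda/2$, velocity $(-1,0,0)$ until time $1/2$, and velocity zero afterward. These are trajectories with $a(1/2)=\lambda$, and $x^{1/k}\to x^0$ strongly.

We claim that every $x\in\mathcal S_F$ with $\|\dot x-\dot x^0\|_{L^1}<1/64$ has $a(1/2)\in A$. Suppose instead that

$$\delta:={\rm dist}(a(1/2);A)>0.$$

Let $W\subset[1/2,1]$ be the set of times at which $\dot x=(0,\pm1,0)$. The bound on $\dot x-\dot x^0$ gives ${\rm mes}\,W<1/4$ and $\zeta(1)<1/64$.

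On $[1/2,1]$, the component $a$ is constant and $\zeta$ is nondecreasing from $0$. Since $\delta\le1/2$, we have $\dot\zeta\ge\sqrt{\zeta+\delta^2}$ a.e. on this interval outside $W$. Integration gives

$$2\sqrt{\zeta(1)}\ge2\sqrt{\zeta(1)+\delta^2}-2\delta\ge\tfrac12-{\rm mes}\,W>\tfrac14,$$

a contradiction.

Thus, on a strong neighborhood of $x^0$, the continuous function $x\mapsto a(1/2)$ takes values in the totally disconnected set $A$. It is nonconstant on every smaller neighborhood. Hence $\mathcal S_F$ is not locally connected at $x^0$ in the strong topology.
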